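\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\pt}{\partial}
\newcommand{\mH}{\mathcal H_0^1(\Omega)}

\begin{document}

\title{\bfseries A Convexity Proof of Exact Controllability for Hyperbolic Equations with One Degenerate Point inside the Control Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

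\begin{abstract}
We give a short proof of the theorem of Yang and Wu on the exact controllability of $u_{tt}-\dv(|x|^\alpha\nabla u)=\chi_\om f$, $0<\alpha<2$, in a bounded smooth domain $\Om\subset\R^N$ containing the origin. The control region contains a closed ball $\{|x|\le\e\}$ and a neighbourhood of the part of the boundary where $x\cdot\nu\ge0$. The proof rests on one fact: up to observed terms, a second moment of the energy is a bounded and uniformly convex function of time. It uses no Carleman estimate and works for every $T>\frac4{2-\alpha}(R^{2-\alpha}-\e^{2-\alpha})^{1/2}$, where $R=\max_{\overline\Om}|x|$. Independently, we derive the Carleman estimate of Yang and Wu from one pointwise identity, when the solution has zero Cauchy data at both ends of the time interval or when the centre of the weight is far enough from both ends.
\end{abstract}

\section{Introduction}

A wave equation is exactly controllable when a force acting in part of the domain can steer any state to any other in a given time. By duality, this means that the energy of a free wave can be recovered from observations in that part \cite{Lions}. When the speed of propagation vanishes somewhere, the classical theory does not apply as it stands, because elliptic regularity is lost at the degenerate points and travel times may become long.

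In one dimension, degenerate wave equations have been treated by nonharmonic Fourier series \cite{Gueye} and by multipliers \cite{ACL}. In higher dimensions, Yang and Wu \cite{YW} considered the coefficient $|x|^\alpha$ with a distributed control acting near the origin and near part of the boundary. They compute a two-parameter Carleman estimate term by term, and deduce unique continuation and exact controllability from it. Yang and Guo \cite{YG} study the different problem of boundary control, with no control at the origin. They apply the multiplier $x\cdot\nabla u$ to regularized equations and pass to the limit.

In this paper we prove the controllability theorem of \cite{YW} by differentiating a single quantity twice. With $\ka=1-\alpha/2$, it is
\[
I(t)=\frac12\int_\Om\Big[(|x|^{2\ka}-\e^{2\ka})\big(w_t^2+|x|^\alpha|\nabla w|^2\big)-\ka(N-\ka)w^2\Big]dx .
\]
For a free wave $w$ of energy $E$ that stays away from the control region,
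\[
0\le I\le(R^{2\ka}-\e^{2\ka})E\qquad\text{and}\qquad I''\ge2\ka^2E .
\]
These inequalities cannot both hold for long unless $E=0$. A cut-off turns this remark into an observability inequality, and a shift in time removes the lower-order term. There are no exponential weights or large parameters, no regularization, no boundary trace estimate and no compactness--uniqueness argument.

The ingredients have classical origins. The formula for $I''$ is a version of Morawetz's conformal identity \cite{Morawetz}. It involves the dilation multiplier of \cite{Lions,Komornik}, whose form for the coefficient $|x|^\alpha$ also appears in \cite{YGSZ}. The local energy estimate is standard \cite{Lions}, and the use of time shifts goes back to Haraux \cite{Haraux}. Our contribution is the functional $I$, with its Hardy-type lower bound, and the short proof that results. The usual multiplier argument gives the threshold $2R^\ka/\ka$, which misses some of the times allowed in \cite{YW} when $\alpha$ is near $2$. The convexity argument covers all of them.

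Section~\ref{S2} states the results and Section~\ref{S3} recalls well-posedness. Sections~\ref{S4} and~\ref{S5} contain the whole proof of controllability. Since \cite{YW} also lists the Carleman estimate as a main result, Section~\ref{S6} gives a short proof of it, which is not used in the other proofs. Section~\ref{S7} discusses the control time.

\section{Problems and main results}\label{S2}

Let $N\ge1$ and $0<\alpha<2$. Let $\Om\subset\R^N$ be a bounded smooth domain with $0\in\Om$, boundary $\Gamma$ and outer normal $\nu$. Put $Q=\Om\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and
\[
a=|x|^\alpha,\qquad \ka=1-\frac\alpha2,\qquad R=\max_{\overline\Om}|x|,\qquad \Box u=u_{tt}-\dv(a\nabla u).
\]
The space $\mH$ is the closure of $C_0^\infty(\Om)$ for the norm $\|u\|+\|\sqrt a\,\nabla u\|$. Here $\|\cdot\|$ is the norm of $L^2(\Om)$, and gradients are taken in $\Om\setminus\{0\}$. The controlled system is
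\begin{equation}\label{control}
\Box u=\chi_\om f\ \text{ in }Q,\qquad u=0\ \text{ on }\Sigma,\qquad (u,u_t)(0)=(u_0,u_1),
\end{equation}
and the adjoint system is
\begin{equation}\label{adjoint}
\Box z=F\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad (z,z_t)(0)=(z_0,z_1).
\end{equation}
Initial data belong to $\mH\times L^2(\Om)$, and $f,F\in L^2(Q)$. We write
\[
e[z]=\tfrac12\big(z_t^2+a|\nabla z|^2\big),\qquad E_z(t)=\int_\Om e[z]\,dx .
\]
A solution with $F=0$ is called \emph{free}. Its energy $E_z$ is constant.

Let $\Gamma_+=\{x\in\Gamma: x\cdot\nu\ge0\}$. As in \cite{YW}, we assume throughout that $\om\subset\Om$ is open and that, for some $\delta>0$,
\begin{equation}\label{geom}
0\in\om,\qquad\{x\in\Om:\dist(x,\Gamma_+)<3\delta\}\subset\om .
\end{equation}
Fix any $\e>0$ such that the closed ball $\overline{B_\e}=\{|x|\le\e\}$ lies in $\om$, and set
\begin{equation}\label{Tstar}
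T_*=\frac2\ka\sqrt{R^{2\ka}-\e^{2\ka}} .
\end{equation}

\begin{theorem}\label{Tobs}
Let $T>T_*$. There is $C>0$ such that every free solution satisfies
\begin{equation}\label{obs}
E_z\le C\int_0^T\!\!\int_\om z_t^2\,dx\,dt .
\end{equation}
\end{theorem}

\begin{theorem}\label{Tuc}
Let $T>T_*$. A free solution that vanishes in $\om\times(0,T)$ vanishes in $Q$.
\end{theorem}

\begin{theorem}\label{Tcontrol}
Let $T>T_*$. For all $(u_0,u_1)$ and $(w_0,w_1)$ in $\mH\times L^2(\Om)$, there is $f\in L^2(Q)$ for which the solution of \eqref{control} satisfies $(u,u_t)(T)=(w_0,w_1)$.
\end{theorem}

\begin{remark}\label{Rtime}
Theorems~\ref{Tuc} and~\ref{Tcontrol} contain Theorems 2.2 and 2.3 of \cite{YW}. That paper takes $B_{3\e}\subset\om$, and requires $\beta<\frac{2-\alpha}5\e^\alpha$ in its Section 4 and $\beta T^2>4R^2$ in its Section 5. Its times therefore satisfy $T^2>10R^2/(\ka\e^\alpha)$, whereas
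\[
T_*^2=\frac8\ka\int_\e^Rr^{1-\alpha}\,dr\le\frac{4R^2}{\ka\e^\alpha}.
\]
\end{remark}

For the Carleman estimate we use the weights of \cite{YW}:
\[
\psi=|x|^2-\beta(t-t_0)^2+\beta_0,\qquad\varphi=e^{\ga\psi},\qquad\si=s\ga\varphi .
\]

\begin{theorem}\label{Tcarl}
Let $T>0$, $t_0\in(0,T)$, $\beta_0\ge0$ and $0<\beta<\ka\e^\alpha$. There are constants $C$, $\ga_0$ and $s_0(\ga)$ such that, for $\ga\ge\ga_0$ and $s\ge s_0(\ga)$,
\begin{equation}\label{carl}
\iint_Qe^{2s\varphi}\si\big(e[z]+\si^2z^2\big)\le C\iint_{\om\times(0,T)}e^{2s\varphi}\si\big(e[z]+\si^2z^2\big)+C\iint_Qe^{2s\varphi}F^2
\end{equation}
holds for solutions $z$ of \eqref{adjoint} in each of the following cases:
\begin{itemize}
\item[(i)] $z=z_t=0$ at $t=0$ and at $t=T$;
\item[(ii)] $z$ is arbitrary and $\beta\min(t_0,T-t_0)>R^{1+\alpha/2}$.
\end{itemize}
\end{theorem}

Theorem 2.1 of \cite{YW} is stated without a condition at $t=0,T$, but its proof assumes (i), and it is applied only in that case. Case (ii) gives the statement for all solutions when $T$ is large and $t_0=T/2$. With no condition at all the inequality is false; see Remark~\ref{Rends}.

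\section{Well-posedness}\label{S3}

The field $|x|^{-\ka}x$ has length $\sqrt a$ and divergence $(N-\ka)|x|^{-\ka}$. Integration by parts gives, for $u\in C_0^\infty(\Om)$ and hence for $u\in\mH$,
\[
(N-\ka)\int_\Om|x|^{-\ka}u^2\le2\|u\|\,\|\sqrt a\,\nabla u\| .
\]
This implies the Poincar\'e inequality $\|u\|\le C\|\sqrt a\,\nabla u\|$. It also gives $\int_{B_r}u^2\le Cr^\ka\|\sqrt a\,\nabla u\|^2$, so by Rellich's theorem outside $B_r$ the embedding $\mH\subset L^2(\Om)$ is compact.

Thus the form $\int a\nabla u\cdot\nabla v$ on $\mH$ has an $L^2$-orthonormal basis of eigenfunctions $\phi_k$, with eigenvalues $\mu_k^2$, where $0<\mu_1\le\mu_2\le\cdots$. By elliptic regularity, $\phi_k$ is smooth on $\overline\Om\setminus\{0\}$ and vanishes on $\Gamma$. The unique solution of \eqref{adjoint} is
\[
z=\sum_kc_k(t)\phi_k,\qquad c_k''+\mu_k^2c_k=\int_\Om F\phi_k ,
\]
and the series converges in $C([0,T];\mH)\cap C^1([0,T];L^2(\Om))$. By density, it suffices to prove \eqref{obs} and \eqref{carl} for finite sums with smooth coefficients $c_k$. In case (i) of Theorem~\ref{Tcarl} we may take $c_k\in C_0^\infty(0,T)$.

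Call $w\in C^\infty(\overline Q)$ \emph{admissible} if it vanishes on $\Sigma$ and for all $x$ in a neighbourhood of $\overline{B_\e}\cup\Gamma_+$. The open set $U=\om\cup\{x\in\R^N:\dist(x,\Gamma_+)<3\delta\}$ contains the compact set $\overline{B_\e}\cup\Gamma_+$, and $U\cap\Om=\om$. Fix $\theta\in C^\infty(\R^N)$ that vanishes near $\overline{B_\e}\cup\Gamma_+$ and for which $K=\supp(1-\theta)$ is a compact subset of $U$. If $z$ is a finite sum as above, then $\theta z$ is admissible, it equals $z$ outside $K$, and
\begin{equation}\label{cut}
|\Box(\theta z)-\theta F|=|2a\nabla\theta\cdot\nabla z+\dv(a\nabla\theta)z|\le C\chi_K\big(\sqrt a\,|\nabla z|+|z|\big).
\end{equation}

\section{Convexity estimate}\label{S4}

\begin{lemma}\label{Lconv}
Let $T>T_*$. Every admissible $w$ satisfies $\displaystyle\max_{[0,T]}E_w\le C\iint_Q|\Box w|^2$.
\end{lemma}

\begin{proof}
Put $G=\Box w$, $n=N-\ka$, $q=|x|^{2\ka}-\e^{2\ka}$ and $Mw=x\cdot\nabla w+\frac n2w$. Define
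\[
I(t)=\int_\Om\Big(q\,e[w]-\frac{\ka n}2w^2\Big),\qquad P(t)=-\int_\Om w_t\,Mw .
\]

\textbf{Step 1: $I$ is bounded.} On the support of $w$ we have $0\le q\le|x|^{2\ka}$. Moreover $a|x|^{-2}=|x|^{-2\ka}$ and $\dv(q|x|^{-2\ka}x)=2\ka+(N-2\ka)q|x|^{-2\ka}$. Expanding the square and integrating the cross term by parts, we find
\[
0\le\int_\Om qa\Big|\nabla w+\frac{nx}{|x|^2}w\Big|^2=\int_\Om qa|\nabla w|^2-\ka n\int_\Om\big(2-q|x|^{-2\ka}\big)w^2\le2I .
\]
Since also $q\le\ka^2T_*^2/4$, we have
\begin{equation}\label{bounds}
0\le I\le\tfrac14\ka^2T_*^2\,E_w .
\end{equation}

\textbf{Step 2: two derivatives.} Multiply $G=\Box w$ by $w_t$ and by $qw_t$. Since $a\nabla q=2\ka x$, this gives
\begin{equation}\label{first}
E_w'=\int_\Om Gw_t,\qquad I'=2\ka P+\int_\Om qGw_t .
\end{equation}
Next multiply by $Mw$. We use $\dv x=N$, $\dv(ax)=(N+\alpha)a$ and
\[
\nabla w\cdot\nabla Mw=\Big(1+\frac n2\Big)|\nabla w|^2+\frac12x\cdot\nabla|\nabla w|^2 .
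\]
As $w_t=0$ and $\nabla w=(\pt_\nu w)\nu$ on $\Gamma$, we obtain
\begin{align*}
\int_\Om w_{tt}\,Mw&=-P'-\int_\Om w_t\,Mw_t=-P'+\frac\ka2\int_\Om w_t^2,\\
-\int_\Om\dv(a\nabla w)\,Mw&=\frac\ka2\int_\Om a|\nabla w|^2-\frac12\int_\Gamma(x\cdot\nu)\,a|\pt_\nu w|^2 .
\end{align*}
The boundary integrand vanishes on $\Gamma_+$ and is nonpositive elsewhere. Adding the two lines gives
\begin{equation}\label{second}
P'\ge\ka E_w-\int_\Om G\,Mw .
\end{equation}

\textbf{Step 3: a second difference.} Let $\mathcal E=\max_{[0,T]}E_w$ and $\rho=\sqrt{\mathcal E}\,\|G\|_{L^2(Q)}$. The Poincar\'e inequality gives $\|w_t\|+\|Mw\|\le C\sqrt{\mathcal E}$. So each term containing $G$ in \eqref{first} and \eqref{second} has $L^1(0,T)$ norm at most $C\rho$. In particular $E_w\ge\mathcal E-C\rho$ on $[0,T]$. With $h=T/2$, it follows that $P(t+h)-P(t)\ge\ka h\mathcal E-C\rho$ for $0\le t\le h$. Hence
\[
I(T)-2I(h)+I(0)=\int_0^h\big(I'(t+h)-I'(t)\big)\,dt\ge\tfrac12\ka^2T^2\mathcal E-C\rho .
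\]
By \eqref{bounds}, the left side is at most $\frac12\ka^2T_*^2\mathcal E$. Thus $(T^2-T_*^2)\mathcal E\le C\sqrt{\mathcal E}\,\|G\|_{L^2(Q)}$, which proves the lemma.
\end{proof}

\section{Observability inequality and exact controllability}\label{S5}

\begin{proof}[Proof of Theorem~\ref{Tobs}]
Choose $\tau>0$ such that the interval $J=(\tau,T-2\tau)$ has length greater than $T_*$. Let $z$ be a free solution given by a finite sum.

\textbf{Step 1: localization.} Apply Lemma~\ref{Lconv} to $\theta z$ on $J$ and use \eqref{cut}:
\[
|J|\,E_z\le\int_JE_{\theta z}+\int_J\int_{K\cap\Om}e[z]\le C\int_J\int_{K\cap\Om}\big(e[z]+z^2\big).
\]
Take $\zeta\in C_0^\infty(U\times(0,T-\tau))$ equal to $1$ on $K\times J$. Testing the equation with $\zeta^2z$ gives
\[
\iint_Q\zeta^2a|\nabla z|^2=\iint_Q\Big(\zeta^2z_t^2+2\zeta z\,\big(\zeta_tz_t-a\nabla\zeta\cdot\nabla z\big)\Big).
\]
Young's inequality absorbs the term in $\nabla z$ on the right. Therefore
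\begin{equation}\label{weak}
E_z\le C\int_0^{T-\tau}\!\!\int_\om\big(z_t^2+z^2\big).
\end{equation}

\textbf{Step 2: a shift in time.} For $0<h<\tau$, the function
\[
z^h(t)=z(t+h)-z(t)=\int_0^hz_t(t+r)\,dr
\]
is again a free solution. Both $z^h$ and $z^h_t$ are controlled by $z_t$, so \eqref{weak} gives
\begin{equation}\label{shift}
E_{z^h}\le C(4+\tau^2)\int_0^T\!\!\int_\om z_t^2 .
\end{equation}
Write $E_z=\sum_kE_k$ with $E_k=\frac12|c_k'+i\mu_kc_k|^2$. A shift by $h$ multiplies $c_k'+i\mu_kc_k$ by $e^{i\mu_kh}$. Hence $E_{z^h}=\sum_k2(1-\cos\mu_kh)E_k$, and
\[
\frac1\tau\int_0^\tau E_{z^h}\,dh=2\sum_k\Big(1-\frac{\sin\mu_k\tau}{\mu_k\tau}\Big)E_k\ge2\Big(1-\sup_{y\ge\mu_1\tau}\frac{\sin y}y\Big)E_z .
\]
The supremum is less than $1$, so averaging \eqref{shift} over $h$ proves \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tuc}]
Here $z_t=0$ in $\om\times(0,T)$, so $E_z=0$ by \eqref{obs}, and $z=0$ by the Poincar\'e inequality.
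\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tcontrol}]
By linearity we may assume $u_0=u_1=0$. Give $\mH\times L^2(\Om)$ the energy inner product, and consider the bounded operator $\Lambda f=(u,u_t)(T)$ on $L^2(Q)$. If $z$ is the free solution with $(z,z_t)(T)=Z$, the eigenfunction expansion gives
\[
(\Lambda f,Z)=\int_0^T\frac d{dt}\int_\Om\big(u_tz_t+a\nabla u\cdot\nabla z\big)=\int_0^T\!\!\int_\om fz_t .
\]
Thus $\Lambda^*Z=\chi_\om z_t$, and \eqref{obs} says that $\Lambda\Lambda^*$ is coercive, hence invertible. The control $f=\Lambda^*(\Lambda\Lambda^*)^{-1}(w_0,w_1)$ reaches the target.
\end{proof}

\section{Carleman estimate}\label{S6}

This section is independent of Sections~\ref{S4} and~\ref{S5}. The method of pointwise identities is classical, see for instance \cite{FYZ}. The removal of the endpoint conditions for large times is known for the standard wave equation \cite{BBE}. The computation is short because we keep space and time together, and because the cut-off $\theta$ disposes of $\Gamma_+$.

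\begin{proof}[Proof of Theorem~\ref{Tcarl}]
Let $\Div$ be the divergence in $(x,t)$, and put
\[
Dv=(a\nabla v,-v_t),\qquad L=\Div D=-\Box,\qquad\langle u,v\rangle=a\nabla u\cdot\nabla v-u_tv_t .
\]
We regard $X=D\psi=(2ax,\,2\beta(t-t_0))$ also as a derivation, so that $Xv=\langle\psi,v\rangle$. Set $\ell=s\varphi$ and $p=X\psi=4|x|^{2+\alpha}-4\beta^2(t-t_0)^2$. Then $D\ell=\si X$ and $D\si=\ga\si X$. We take $\ga\ge1$, and $s_0(\ga)$ so large that $\si\ge\ga^2$ on $\overline Q$. In Steps 1--3 we work in $|x|\ge\e$. All constants are independent of $s$ and $\ga$.

\textbf{Step 1: positivity.} Fix $\la\in(2\beta,2\ka\e^\alpha)$ and define
\[
H(v)=\langle v,Xv\rangle-\tfrac12X\langle v,v\rangle-\la\langle v,v\rangle .
\]
The second derivatives of $v$ cancel. Since $Xa=2\alpha a^2$, what remains is
\[
H(v)=(2\ka a-\la)\,a|\nabla v|^2+2\alpha a^2|x|^{-2}(x\cdot\nabla v)^2+(\la-2\beta)v_t^2\ge c\,e[v].
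\]
Taking $v=\psi$ gives $\frac12Xp-\la p=H(\psi)\ge c_1>0$.

\textbf{Step 2: the identity.} Let $w$ be admissible and $v=e^\ell w$. Then $e^\ell Lw=Sv-Yv$, where
\[
Sv=Lv+bv,\qquad Yv=2\si Xv+mv,\qquad b=\si^2p-2\la\si,\qquad m=L\ell-2\la\si .
\]
The product rule gives
\begin{align*}
-Lv\,Yv&=-\Div(Yv\,Dv)+2\ga\si(Xv)^2+2\si\langle v,Xv\rangle+m\langle v,v\rangle+\tfrac12\langle v^2,m\rangle,\\
-bv\,Yv&=-(\si X+m)(bv^2)+\si(Xb)v^2 .
\end{align*}
For any function $g$ we have $(\si X+m)g=\Div(\si gX)-2\la\si g$. Use this with $g=\langle v,v\rangle$ and with $g=bv^2$, and write $\langle v^2,m\rangle=\Div(v^2Dm)-v^2Lm$. The result is
\begin{equation}\label{identity}
-Sv\,Yv=2\ga\si(Xv)^2+2\si H(v)+Bv^2+\Div W,
\end{equation}
where
\[
B=\si Xb+2\la\si b-\tfrac12Lm,\qquad W=-Yv\,Dv+\si\big(\langle v,v\rangle-bv^2\big)X+\tfrac12v^2Dm .
\]
Since $m=\si(\ga p+L\psi-2\la)$, its derivatives of order $j$ are $O(\ga^{j+1}\si)$. From $X\si=\ga\si p$ and Step 1 we get
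\[
B=2\si^3\big(H(\psi)+\ga p^2+2\la p\big)+O(\ga\si^2+\ga^3\si).
\]
Now $\ga p^2+2\la p\ge-\la^2/\ga$, and the error is $O(\si^3/\ga)$. Hence $B\ge c_1\si^3$ for large $\ga$.

\textbf{Step 3: the flux.} On $\Sigma$, the outward component of $W$ is $-2\si a^2(x\cdot\nu)|\pt_\nu v|^2$, which is nonnegative because $w$ is admissible. If $w=w_t=0$ at $t=0,T$, then $W=0$ at these times. In general, the time component of $W$ is
\[
4\si\big(\beta(t-t_0)e[v]+av_t\,x\cdot\nabla v\big)-2\beta(t-t_0)\si^3pv^2+O\big(\ga^{-1}(\si e[v]+\si^3v^2)\big),
\]
and $|av_t\,x\cdot\nabla v|\le R^{1+\alpha/2}e[v]$. Under (ii), at $t=0,T$ we have $\beta|t-t_0|>R^{1+\alpha/2}$ and $p\le-c<0$. So for large $\ga$ this component is nonnegative at $t=T$ and nonpositive at $t=0$. In both cases $\iint_Q\Div W\ge0$.

\textbf{Step 4: conclusion.} Integrate \eqref{identity}. Since $(Sv-Yv)^2\ge-4Sv\,Yv$ and $e^{2\ell}e[w]\le C(e[v]+\si^2v^2)$, we obtain
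\[
\iint_Qe^{2\ell}\si\big(e[w]+\si^2w^2\big)\le C\iint_Qe^{2\ell}|\Box w|^2 .
\]
Take $w=\theta z$, which equals $z$ outside $K$. Then \eqref{carl} follows from \eqref{cut}, because $K\cap\Om\subset\om$ and $\si\ge1$.
\end{proof}

\begin{remark}\label{Rends}
Inequality \eqref{carl} fails for general solutions if $\beta(T-t_0)<|x_1|^{1+\alpha/2}$ for some $x_1\in\Om\setminus\overline\om$. To see this, put $r=|x|^\ka/\ka$ and consider the ray through $(x_1,T)$ on which $r-t$ and $x/|x|$ are constant. For small $h$ and $T-2h\le t\le T$, the ray stays in $\Om\setminus\overline\om$ and $\psi$ increases along it. Let $\eta(t)$ be smooth, equal to $0$ for $t\le T-2h$ and to $1$ for $t\ge T-h$. Let $g$ be $|x|^{-(N-\ka)/2}$ times a bump function of $(r-t,x/|x|)$ concentrated on the ray. Then $z_k=k^{-1}\eta g\cos k(r-t)$ vanishes in $\om\times(0,T)$, and $\Box z_k=2\eta'g\sin k(r-t)+O(1/k)$. Insert $z_k$ in \eqref{carl}, let $k\to\infty$, and then shrink the bump. This gives $\int\si e^{2s\varphi}\eta^2\,dt\le C\int e^{2s\varphi}\eta'^2\,dt$ along the ray. As $\varphi$ increases there, it forces $\min\si\le C_h$ with $C_h$ independent of $s$, which is false for large $s$.
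\end{remark}

\section{Concluding Remarks}\label{S7}

The convexity of $I$ reflects the geometry of the rays. Along a ray of $\Box$ parametrized by time, Hamilton's equations for $\sqrt a\,|\xi|$ give $(|x|^{2\ka})''=2\ka^2$. A ray whose least distance to the origin is $r_0>0$, attained at $t=0$, therefore satisfies $|x(t)|^{2\ka}=r_0^{2\ka}+\ka^2t^2$. So for $N\ge2$, the number $T_*$ is the time that a ray tangent to the inner sphere spends in the annulus $\e\le|x|\le R$.

It follows that, for $N\ge2$, no smaller threshold depending only on $\alpha$, $\e$ and $R$ is possible. Take $\Om=B_R$ and $T<T_*$, and let $\om$ be a sufficiently thin neighbourhood of $\overline{B_\e}\cup\Gamma$ in $\Om$. Then some ray stays in $\Om\setminus\overline\om$ during $[0,T]$. Ralston's Gaussian beams \cite{Ralston} are functions $z_k$ of unit initial energy, supported in any given neighbourhood of such a ray, with $\|\Box z_k\|_{L^2(Q)}\to0$. The free solutions with the same initial data violate \eqref{obs}, so $\Lambda$ is not onto. Since $T_*\to\infty$ as $\alpha\to2$, the restriction on $\beta$ from Section 4 of \cite{YW} must be kept in its Section 5, as we did in Remark~\ref{Rtime}.

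The proof uses the homogeneity of the coefficient only outside $B_\e$, through the identities $a\nabla q=2\ka x$ and $x\cdot\nabla a=\alpha a$. We do not know a substitute for $q$ when there are several degenerate points, a question raised in \cite{YW}.

\end{document}
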